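# Sharp Escape Times of SGD from Spurious Minima in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arjevani and Field constructed families of spurious minima of two-layer ReLU networks with $d$ inputs and $d$ neurons. The loss is $\Theta(1/d)$ for some families (type II) and $\Theta(1)$ for others (type I), yet all have the Hessian spectrum of the global minimum up to $O(d^{-1/2})$. We determine how long online stochastic gradient descent (SGD) on the first layer remains at these minima. For step size $\eta=o(d^{-2})$, the lifetime of a type II minimum is $d^{(z/4+o(1))/(\eta d)}$, where $z=3.591\ldots$ solves $z\log z=z+1$. The lifetime of a type I minimum is only $e^{\Theta(1/(\eta d))}$. The lower bounds cannot be improved even if escape is required to end at another minimum: we construct sample sequences, of matching probability, that reverse one neuron. For the lowest type II family they lead to the global minimum. No diffusion approximation is used.

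---

A common account of the success of SGD holds that its noise removes it from poor minima, at a rate set by their curvature. Testing this account requires a network whose poor minima are known in detail, together with an analysis of the algorithm over exponentially long times. The first ingredient was supplied by Arjevani and Field [1]. This paper supplies the second.

We consider the network and the expected loss
$$f_W(x)=\sum_{i=1}^d\varphi(w_i\cdot x),\qquad \mathcal L(W)=\tfrac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\big[r_W(x)^2\big],\qquad r_W=f_W-f_I,$$
where $\varphi(t)=\max\{t,0\}$ and $w_i$ is the $i$th row of $W\in M(d,d)$. The second layer is held at ones, the normalization in which the spectrum is computed in [1]. Online SGD draws a fresh input $x$ at each step and performs
$$W\ \mapsto\ W-\eta\, r_W(x)\,\gamma_W(x)\,x^\top,\qquad \gamma_W(x)_i=\mathbb 1\{w_i\cdot x>0\}.\tag{1}$$

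It is argued in [1] that local curvature alone cannot account for the bias of SGD, and that SGD is unlikely to escape spurious minima when $d$ is large. The dynamics are not analyzed there. We ask how far these two statements can be taken. Our contributions are as follows.

- We prove that SGD needs $\exp(\Omega(d\log d))$ steps to leave a type II minimum, for every step size $\eta\le(4-\varepsilon)/d^2$.
- For $\eta=o(d^{-2})$ we find the leading constant in the exponent. We show that it also governs the probability of a transition to a neighboring minimum.
- We show that the exponent for type I minima is smaller by a factor of order $\log d$. Thus SGD separates families whose Hessian spectra asymptotically agree.

Sections 1–3 state the results and relate them to earlier work. Section 4 describes the method, and the remaining proofs are in the appendices.

## 1. Two types of wells

Spurious minima of $\mathcal L$ were first certified, with computer assistance, by Safran and Shamir [5]. Infinite families and their spectra were obtained through symmetry in [1, 2], and their behavior under over-parameterization was studied in [3, 6]. Arjevani [4] distinguished type I from type II minima by the symmetry of loss-minimizing arcs. These works do not estimate escape times.

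It is convenient to locate each family by a nearby orthogonal matrix. Throughout, $d\to\infty$ and $|\cdot|$ is the Euclidean or Frobenius norm. Let $S\subseteq[d]$ have $p\ge1$ elements. Let $D_S$ be diagonal, with entries $-1$ on $S$ and $+1$ elsewhere.

- **Type II**, $p=o(d)$. Put $Q=D_SR$, where $R$ is the rotation in the plane of $\mathbf 1$ and $D_S\mathbf 1$ that takes the first vector to the second. Put $\sigma=\sqrt{p/d}$.
- **Type I**, $d-p=o(d)$. Put $Q=D_SH$, where $H=I-\frac2p\mathbf 1_S\mathbf 1_S^\top$. Put $\sigma=1$.

In both cases $Q$ is orthogonal and $Q\mathbf 1=Q^\top\mathbf 1=\mathbf 1$. For a small fixed $\delta>0$, the *well* is the ball $|W-Q|\le\delta$. A point $W_0$ of the well is *admissible* if $\mathcal L(W_0)=O(p/d)$ in type II, or if $|W_0-Q|=o(1)$ in type I. Every well contains an admissible spurious minimum (Appendix A).

All six spurious families of [1, Theorem 1] are admissible, since the expansions given there place them within $O(d^{-1/2})$ of $Q$. Cases 2(a), 3(a) and 4 are of type II, with $p=1,2,3$ and loss asymptotic to $(\frac12-\frac2{\pi^2})\frac pd$. Cases 1(b), 2(b) and 3(b) are of type I, with $d-p=0,1,2$ and loss tending to $\frac12-\frac1\pi$.

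## 2. Lower bounds on the escape time

Start (1) at an admissible point, and let $\tau$ be the first step at which the iterate is outside the well. Set
$$N=\frac1{\eta d},\qquad z=3.5911\ldots,\ \text{ the root of } z\log z=z+1.$$

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and a sufficiently small $\delta$. There is $c>0$ such that the following hold for all large $d$ and all $T\ge1$.*

1. *In type II, if $\eta\le(4-\varepsilon)/d^2$, then*
$$\mathbb P(\tau\le T)\le T\,(p/d)^{cN}.$$
*If $\eta d^2\to0$, then $c$ may be replaced by $z/4-o(1)$.*
2. *In type I, if $\eta\le c/d^2$, then $\mathbb P(\tau\le T)\le Te^{-cN}$.*

**Step size as a selection mechanism.** SGD may select among minima by being unstable at some of them [14]. Near any well, and near the global minimum, $|\gamma_W(x)x^\top|^2$ is typically close to $d^2/2$. A step of the dynamics linearized at the global minimum therefore typically increases the error once $\eta$ exceeds $(4+\varepsilon)/d^2$. Below the threshold $4/d^2$, Theorem 1 gives the type II families of [1] a lifetime of at least $d^{\Omega(d)}$. No step size bounded away from that threshold removes them.

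## 3. Optimality, and what curvature misses

Leaving a small ball is a weak notion of escape, since the iterates might return at once. One could hope for a much larger lower bound on the time needed to reach a different minimum. The next result rules out such an improvement of Theorem 1.

Fix $j\in S$, and let $Q'$ be the matrix of the same type associated with $S\setminus\{j\}$. For type II with $p=1$, this is the global minimum $Q'=I$. Let $\tau'$ be the first step at which $|W-Q'|\le\delta/2$. Since $|Q-Q'|\to2$, we have $\tau\le\tau'$.

**Theorem 2.** *Let $\delta$ be sufficiently small and $\eta d^2\to0$. Then, for some $C=C(\delta)$,*
$$\mathbb P(\tau'\le1/\eta)\ \ge\ \begin{cases}(p/d)^{(z/4+o(1))N}&\text{in type II},\\ e^{-CN}&\text{in type I}.\end{cases}$$

Note that $\log(1/\eta)=o(N)$. Hence, from the minimum in case 2(a) of [1], the probability of arriving near the global minimum within $1/\eta$ steps is exactly $d^{-(z/4+o(1))/(\eta d)}$. After arrival, SGD converges to $I$ with probability $1-o(1)$ (Appendix B).

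**Theorem 3.** *Let $\delta$ be sufficiently small. There are $c,C>0$ such that, with probability tending to one:*

1. *in type II, if $\eta d^2\to0$, then $\log\tau=(z/4+o(1))\,N\log(d/p)$;*
2. *in type I, if $\eta\le c/d^2$, then $cN\le\log\tau\le CN$.*

**Flatness.** At $\eta=c/d^2$, the type I families of [1] last $e^{\Theta(d)}$ steps, while the type II families last at least $e^{\Omega(d\log d)}$ steps. Their spectra agree to $O(d^{-1/2})$, both for the full Hessian [1, Theorem 2] and for its first-layer block [4]. For the families computed in [4], the two eigenvalues of multiplicity $\Theta(d^2)$ are in fact slightly smaller at type I. So the minima with the flatter bulk are the ones that SGD leaves far sooner.

**Diffusion approximations.** Most estimates of SGD escape times replace the gradient noise by Gaussian noise [7, 8, 9]. The closest is that of Mori, Ziyin, Liu and Ueda [9], who predict a time of roughly $(\mathcal L_{\rm saddle}/\mathcal L_{\min})^{1/(\eta\lambda)}$, with $\lambda$ an outlying Hessian eigenvalue. Formally inserting $\lambda=d/4$ and a saddle of constant height gives $\log\tau\approx4N\log d$ for the type II families of [1]. Theorem 3 confirms the power law, but the correct constant is $z/4=0.897\ldots$ rather than $4$.

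**Large deviations and heavy tails.** Azizian, Iutzeler, Malick and Mertikopoulos [10] characterize hitting times of discrete SGD through a quasi-potential, in fixed dimension and for sub-Gaussian noise. The noise in (1) has exponential tails, and these tails drive the escape. That random overshooting steps produce power laws is known from Kesten's theory [11] and its application to SGD [12]. Gess and Heydecker [13] use this mechanism to estimate the probability of loss spikes in a univariate network. We borrow from this line of work the use of a high power of the error as a supermartingale. The new elements are a sharp exponent as the dimension grows, in the presence of switching ReLU gates, and the conversion of a spike into a transition between minima.

## 4. The method

Write $\Delta=W-Q$, and let $\Delta'$ be its value after one step on input $x$. Put $y=\eta d|x|^2=|x|^2/N$. The residual $\rho=r_Q$ satisfies $|\rho(x)|\le\sigma\sqrt d\,|x|$ (Lemma 4). The constant $z$ comes from the following deterministic inequality.

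**Lemma 1.** *For all $W$ and $x$, $\ |\Delta'|\le e^{y/z}|\Delta|+\sigma y$.*

*Proof.* Since $\varphi$ is nondecreasing and 1-Lipschitz, $r_W(x)=\theta\cdot\Delta x+\rho(x)$ for some $\theta\in[0,1]^d$. The term $\rho$ contributes at most $\sigma y$ to the step. The other term leaves $\Delta$ unchanged on $x^\perp$ and multiplies $\Delta x$ by $I-yuv^\top$, where $u=\gamma_W(x)/\sqrt d$ and $v=\theta/\sqrt d$. It suffices to bound the operator norm of this matrix. By convexity we may take $\theta\in\{0,1\}^d$.

Put $s=|u||v|\le1$ and $\omega=u\cdot v\ge0$. Counting the union of the supports gives $|u|^2+|v|^2-\omega\le1$, so $\omega\ge2s-1$. On a plane containing $u$ and $v$, the largest singular value is
$$\tfrac12\Big(ys+\sqrt{4-4y\omega+y^2s^2}\Big).$$
For $s\le\frac12$ this is at most $y/4+\sqrt{1+y^2/16}\le e^{y/4}$. For $s\ge\frac12$ it is at most
$$\tfrac12\Big(ys+\sqrt{(4-ys)^2+4y-12}\Big),$$
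which is nondecreasing in $s$ if $y\ge3$ and nonincreasing if $y<3$. Evaluating at $s=\frac12$ and $s=1$ bounds the norm by $\max\{e^{y/4},y-1\}$. Finally, $z<4$, and $y-1$ is the tangent line to $e^{y/z}$ at $y=z+1$. ∎

An input of size $y$ costs about $Ny/2$ in log-probability. Lemma 1 thus suggests a cost of at least $\frac z2N\log(1/\sigma)$ for amplifying the error from $\sigma$ to a constant. Appendix B makes this rigorous by showing that the many ordinary inputs do not help.

The cost is attained by consecutive inputs with $y=z+1$ that activate every neuron (Appendix C). These shift all rows together, each by only $O(d^{-1/2})$, so no neuron has yet moved appreciably. A bounded number of further large inputs then shifts half of the rows one way and half the other way. This creates a quadratic residual, under which ordinary SGD steps turn neuron $j$. Repeating the maneuver reverses the neuron at an extra cost of $O(N)$ (Appendix D).

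## 5. Conclusion

For the families of [1], the expectation that SGD rarely escapes is correct, and its exponent can be computed. What separates the two types is the size of the residual at the minimum, which the spectrum does not record to leading order.

Our results concern batch size one and a fixed second layer. Training the second layer adds the rescaling directions of [1], along which SGD may drift, and may change the exponent. We also do not bound the mean time to reach the global minimum from above, since SGD may visit other wells first.

## References

[1] Y. Arjevani, M. Field. Analytic study of families of spurious minima in two-layer ReLU neural networks: a tale of symmetry II. arXiv:2107.10370.

[2] Y. Arjevani, M. Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. arXiv:2008.01805.

[3] Y. Arjevani, M. Field. Annihilation of spurious minima in two-layer ReLU networks. arXiv:2210.06088.

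[4] Y. Arjevani. Hidden minima in two-layer ReLU networks. arXiv:2312.16819.

[5] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. arXiv:1712.08968.

[6] J. Huang, B. Loureiro, S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412.

[7] Z. Xie, I. Sato, M. Sugiyama. A diffusion theory for deep learning dynamics. arXiv:2002.03495.

[8] H. Ibayashi, M. Imaizumi. Exponential escape efficiency of SGD from sharp minima in non-stationary regime. arXiv:2111.04004.

[9] T. Mori, L. Ziyin, K. Liu, M. Ueda. Power-law escape rate of SGD. arXiv:2105.09557.

[10] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes. arXiv:2503.16398.

[11] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 1973.

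[12] M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. ICML 2021.

[13] B. Gess, D. Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079.

[14] L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning. NeurIPS 2018.

[15] M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT 2021.

[16] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS 2009.

[17] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

## Appendix A. Estimates inside a well

The letters $c,C$ denote positive constants independent of $d$ and $\eta$, and $\|\cdot\|_n$ is the Gaussian $L^n$ norm. Dependence on auxiliary parameters is shown by subscripts where it matters.

For unit vectors $u,v$ with $t=u\cdot v$, the arc-cosine formula [16] reads
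$$\mathbb E[\varphi(u\cdot x)\varphi(v\cdot x)]=\frac t4+\frac{\sqrt{1-t^2}+t\arcsin t}{2\pi}=\frac1{2\pi}+\frac t4+\frac{t^2}{4\pi}+k(t),\tag{2}$$
where $k$ is Lipschitz and $k(t)=O(t^4)$. Define
$$\chi(t)=\sqrt{1-t^2}-1+\tfrac{t^2}2,\qquad\psi(t)=\arcsin t-t,\qquad F(u,v)=\chi(u\cdot v)u+\psi(u\cdot v)v.$$
On the unit sphere, $F$ is even and Lipschitz in $v$, and $|F(u,v)|\le C|u\cdot v|^3$. For a matrix $U$ with rows $w_b$, put $M_U=\sum_bw_bw_b^\top/|w_b|$ and $\hat w_b=w_b/|w_b|$. Differentiating the homogeneous extension of (2) gives, for unit $u$,
$$\mathbb E\big[f_U(x)\mathbb 1\{u\cdot x>0\}x\big]=\frac{U^\top\mathbf 1}4+\frac{\operatorname{tr}M_U}{2\pi}u+\frac{2M_Uu-(u^\top M_Uu)u}{4\pi}+\frac1{2\pi}\sum_b|w_b|F(u,\hat w_b).\tag{3}$$

As in local convergence analyses such as [15], we separate a linear term from the contribution of switching gates.

**Lemma 2.** *Let $U$ have least singular value at least $\frac14$, and let $W=U+\Delta$ with $|\Delta|\le\frac18$. Put*
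$$B(x)=\sum_i|(\Delta x)_i|\,\mathbb 1\{|(Ux)_i|\le|(\Delta x)_i|\}.$$
*Any two of $\gamma_W\cdot\Delta x$, $\gamma_U\cdot\Delta x$ and $f_W-f_U$ differ by at most $B$. For every integer $n\ge1$, $\|B\|_n\le C_n|\Delta|^{1+1/n}$.*

*Proof.* The $i$th summands of the three expressions all lie between $0$ and $(\Delta x)_i$. They coincide if $|(Ux)_i|>|(\Delta x)_i|$. This proves the first claim.

Write $(\Delta x)_i=|\Delta_i|g_i$, where $\Delta_i$ is the $i$th row and $g_i$ is standard normal. Expand $B^n$ and consider a term with distinct indices $J$ and multiplicities $k_i\ge1$. The vector $u=(Ux)_J$ has covariance at least $I/16$, so its density is at most $C_n$. Regression gives $g_i=\beta_i\cdot u+g_i'$, where $|\beta_i|\le4$ and $(g_i')_{i\in J}$ is independent of $u$.

Put $g_*=\max_J|g_i|$ and $g'_*=\max_J|g_i'|$. Where the term is nonzero, $|u|\le|\Delta|g_*$, so $g_*\le g_*/2+g'_*$. Hence both $|u_i|$ and $|(\Delta x)_i|$ are at most $2|\Delta_i|g'_*$. Integrating first over $u$ bounds the expectation of the term by $C_n\prod_J|\Delta_i|^{k_i+1}$. Since $\sum_i|\Delta_i|^{k+1}\le|\Delta|^{k+1}$, summing gives $\mathbb EB^n\le C_n|\Delta|^{n+1}$. ∎

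**Lemma 3.** *Let $\Sigma_A(x)=\sum_{i,l}A_{il}\operatorname{sgn}(x_i)x_l$. Then $\|\Sigma_A\|_n\le C_n\|\Sigma_A\|_2$. Moreover $\|\Sigma_A\|_2^2\ge(1-\frac2\pi)|A|^2$, with equality for skew-symmetric $A$.*

*Proof.* Given the absolute values $|x_i|$, $\Sigma_A$ is a quadratic polynomial in independent signs, with second moment
$$V=\Big(\sum_iA_{ii}|x_i|\Big)^2+\sum_{i<l}\big(A_{il}|x_l|+A_{li}|x_i|\big)^2.$$
The second claim follows from $\operatorname{Var}|x_i|=1-2/\pi$. For $n\ge2$, Bonami's inequality bounds the $L^n$ norm of a quadratic polynomial in signs by $n-1$ times its $L^2$ norm [17, Chapter 9]. Thus $\|\Sigma_A\|_n^2\le C_n\|V\|_{n/2}$. Every linear form $\ell$ in the independent sub-Gaussian variables $|x_i|$ satisfies $\|\ell\|_n\le C_n\|\ell\|_2$. Minkowski's inequality now gives $\|V\|_{n/2}\le C_n\mathbb EV$. ∎

For $W=Q+\Delta$ in the well, put $h=\gamma_W\cdot\Delta x$. The function $2\gamma_Q\cdot\Delta x$ is the sum of the odd function $\mathbf 1\cdot\Delta x$ and the even function $\Sigma_{\Delta Q^\top}(Qx)$. For small $\delta$, Lemmas 2 and 3 therefore give
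$$\|h\|_2^2\ge c\big(|\Delta|^2+|\Delta^\top\mathbf 1|^2\big),\qquad\|h\|_n\le C_n\|h\|_2,\qquad r_W=h+\nu\ \text{ with }\ |\nu-\rho|\le B.\tag{4}$$
Both $|h|$ and $B$ are at most $\sqrt d\,|\Delta x|$.

**Lemma 4.** *There is an orthogonal projection $P$ of rank two such that $|\rho(x)|\le\sigma\sqrt d\,|Px|$. Also $\|\rho\|_n\le C_n\sigma$. Uniformly in the well, $|\mathbb E[\rho h]|\le o(1)\|h\|_2$.*

*Proof.* Since $Q^\top\mathbf 1=\mathbf 1$, we have $\rho(x)=\frac12(|Rx|_1-|x|_1)$, where in type I we take $R=D_{\{1\}}H$. In both types $R$ is a plane rotation, through an angle $\omega\in[0,\pi]$ with $\sin(\omega/2)\le\sigma$. This gives the first claim. Write $R=e^A$ with $A$ skew-symmetric and $|A|\le C\sigma$. Then $\rho(x)=\frac12\int_0^1\Sigma_A(e^{tA}x)\,dt$, and Lemma 3 gives the second claim. In type II the third follows from Cauchy–Schwarz.

For type I, let $n=\mathbf 1_S/\sqrt p$ and fix a row $i$. Put $u=\hat w_i$, $v=Hu$, $s=(D_S)_{ii}$ and $\theta_i=|\Delta_i|+d^{-1/2}$. The first three terms of (3) are the same for $Q$ and $I$. So, with $\psi$ acting entrywise,
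$$2\pi\,\mathbb E[\rho\,\mathbb 1\{u\cdot x>0\}x]=\sum_l\Big([\chi(v_l)-\chi(u_l)]u+[\psi(v_l)-\psi(u_l)]e_l\Big)-2(n\cdot\psi(v))\,n.$$
Both $u$ and $v$ are within $C\theta_i$ of $se_i$, and $|v_l-u_l|\le2|n\cdot u|/\sqrt p\le C\theta_i/\sqrt d$. Since $\chi'(t),\psi'(t)=O(t^2)$ near zero, the terms with $l\ne i$ total $O(\theta_i/\sqrt d)$.

For $l=i$, write $u_i=s\cos\alpha$ and $v_i=s\cos\beta$. Then $\alpha,\beta\le C\theta_i$, and $|\alpha-\beta|\le\angle(e_i,He_i)\le C/\sqrt d$. Between $\alpha$ and $\beta$,
$$\frac d{d\vartheta}\big[\chi(s\cos\vartheta)u+\psi(s\cos\vartheta)e_i\big]=(1-\sin\vartheta)(u\cos\vartheta-se_i)=O(\theta_i).$$
So this term is also $O(\theta_i/\sqrt d)$. Finally, $n\cdot\psi(v)=sn_i\psi(1)+O(\theta_i/\sqrt d)$.

The expectation for row $i$ therefore equals the fixed vector $\psi(1)n/(\pi\sqrt p)$, up to an error of at most $C(\theta_i+\mathbb 1\{i\notin S\})/\sqrt d$. Pair it with $\Delta_i$ and sum, using $\sum_i\theta_i^2\le4$:
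$$|\mathbb E[\rho h]|\le Cd^{-1/2}|\Delta^\top\mathbf 1|+C\sqrt{(1+d-p)/d}\;|\Delta|.$$
Now apply (4). ∎

We record two consequences. Since $\|B\|_2\le C\delta^{1/2}\|h\|_2$,
$$\langle\nabla\mathcal L(W),\Delta\rangle=\mathbb E[r_Wh]\ge0.9\|h\|_2^2-o(1)\|h\|_2.\tag{5}$$
Using also $\|h\|_2\le\|r_W\|_2+\|\nu\|_2$, we get
$$\|\nu\|_2\le C\sigma+C\delta^{1/2}\|r_W\|_2,\qquad|\Delta|+|\Delta^\top\mathbf 1|\le C\big(\sigma+\sqrt{\mathcal L(W)}\big).\tag{6}$$

By (4) and (5), a minimizer of $\mathcal L$ over the well lies within $o(1)$ of $Q$. Its loss is at most $\mathcal L(Q)=O(\sigma^2)$, so it is an admissible local minimum. It is spurious because the zeros of $\mathcal L$ are the permutation matrices (see [3, Section 2]).

## Appendix B. Proof of Theorem 1

We use an exponent $m=\kappa N$ and an inner radius $\delta_1$, chosen as follows. Here $K$ is a large constant.

- (i) Type II with $\eta d^2\to0$: any fixed $\kappa<z/2$, and $\delta_1=K\sigma$.
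- (ii) Type II with $\eta d^2\le4-\varepsilon$: $\kappa$ small, and $\delta_1=K\sigma$.
- (iii) Type I: $\delta_1=\delta/4$, $\kappa$ small in terms of $\delta$, and $\eta d^2$ small in terms of both.

In each case we arrange that $\kappa'=\kappa(1/z+\sigma/\delta_1)<\frac12$. We may also assume $|W_0-Q|\le\delta_1$, by (6) in type II. Since $my=\kappa|x|^2$, Lemma 1 gives
$$|\Delta'|^m\le\max\{|\Delta|,\delta_1\}^m\,e^{\kappa'|x|^2}.\tag{7}$$
We will prove that
$$\mathbb E|\Delta'|^m\le(1-c/d)\,|\Delta|^m\qquad\text{whenever }\delta_1\le|\Delta|\le\delta.\tag{8}$$

**Atypical inputs.** Put $\mu=\eta|\gamma_W|^2|x|^2$. We choose an event $G$ with
$$\mathbb E\big[e^{\kappa'|x|^2};G^c\big]\le e^{-cd}.\tag{9}$$
In cases (i) and (iii), take $G=\{|x|^2\le Ad\}$ with $A$ large. Chernoff's bound gives (9), and $\mu\le A\eta d^2$ on $G$.

In case (ii), take $G=\{|\gamma_W|^2|x|^2\le(\frac12+\frac\varepsilon{16})d^2\}$, on which $\mu\le2-\varepsilon/4$. For any $s>0$,
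$$|\gamma_W|^2\le\#\{i:(Qx)_i>-s\}+\delta^2|x|^2/s^2.$$
Taking $s$ and then $\delta$ small gives $\mathbb P(G^c)\le e^{-cd}$. For small $\kappa$, Cauchy–Schwarz then gives (9).

**Typical inputs, type II.** Write $q=|\Delta|^2$, $q'=|\Delta'|^2$ and $r=r_W$. By (1) and (4),
$$q'-q=\eta(-2rh+\mu r^2)=\eta\big(-(2-\mu)h^2-2(1-\mu)h\nu+\mu\nu^2\big).\tag{10}$$
Completing the square shows that on $G$ this is at most $\eta(-\alpha h^2+\Gamma\nu^2)$. We may take $(\alpha,\Gamma)=(0.01,0.51)$ in case (i), and $(\alpha,\Gamma)=(\varepsilon/8,\,2+8/\varepsilon)$ in case (ii). In both cases $\kappa\Gamma/2\le0.46$. On $G$,
$$(q'/q)^{m/2}\le e^{Y-Z}\le e^{-Z}+e^Y-1,\qquad Z=\frac{\kappa\alpha h^2}{2dq},\quad Y=\frac{\kappa\Gamma\nu^2}{2dq}.$$
By (4) and the Paley–Zygmund inequality, $\mathbb P(h^2\ge cq)\ge c$. Hence $\mathbb Ee^{-Z}\le1-c\kappa\alpha/d$.

Next, $Y\le0.46\,(|\Delta x|/|\Delta|+|Px|/K)^2$. For large $K$, this is bounded by a positive semidefinite quadratic form in $x$ of trace at most $0.47$. Since $0.47\cdot\frac{20}{19}<\frac12$, we have $\|e^Y\|_{20/19}\le C$. Hölder's inequality and Lemmas 2 and 4 give
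$$\mathbb E[e^Y-1]\le\mathbb E[Ye^Y]\le C\|Y\|_{20}\le\frac{C\kappa\Gamma}d\big(\delta^{1/20}+K^{-2}\big).$$
For $\delta$ small and $K$ large, in terms of $\Gamma/\alpha$ only, this is less than half of $c\kappa\alpha/d$. Together with (7) and (9), this proves (8).

**Typical inputs, type I.** On $G$ we have $(q'/q)^{m/2}\le e^Y$, where now
$$Y=\frac{\kappa\,(-2rh+A\eta d^2r^2)}{2dq}.$$
Since $q\ge\delta^2/16$, (4) and Lemma 4 give $\|r\|_8\le C_\delta\|h\|_2$. By (5), $\mathbb EY\le-\kappa\|h\|_2^2/(2dq)$ when $\eta d^2$ is small.

Also $|Y|\le C_\delta\kappa(|\Delta x|^2/q+|Px|^2)$, so $\mathbb Ee^{2|Y|}\le2$ for small $\kappa$. Using $\|h\|_2^2\le dq$,
$$\mathbb E\big[Y^2e^{|Y|}\big]\le2\|Y\|_4^2\le C_\delta\kappa^2\frac{\|h\|_2^4}{d^2q^2}\le C_\delta\kappa^2\frac{\|h\|_2^2}{dq}.$$
As $e^Y\le1+Y+Y^2e^{|Y|}$, we obtain $\mathbb Ee^Y\le1-c\kappa/d$ for small $\kappa$. Again (8) follows.

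**Conclusion.** If $|\Delta|\le\delta_1$, then (7) gives $\mathbb E|\Delta'|^m\le\delta_1^m(1-2\kappa')^{-d/2}$. Combine this with (8) for the process stopped at $\tau$, and apply Markov's inequality:
$$\mathbb P(\tau\le T)\le(T+1)\,(\delta_1/\delta)^m\,(1-2\kappa')^{-d/2}.$$
In type II, $d\le4N$, so this is at most $T(p/d)^{(\kappa/2-o(1))N}$. In case (i), let $\kappa\uparrow z/2$. In type I, the bound is at most $T2^{-m}$ once $d/N=\eta d^2$ is small. ∎

For $Q=I$ we have $\rho=0$, and case (i) with $\sigma=0$ gives (8) for all $|\Delta|\le\delta$. So SGD started within $\delta/2$ of $I$ converges to $I$ with probability at least $1-2^{-m}$.

## Appendix C. Amplification, and proof of Theorem 3

We rotate the inputs by $Q$ and work with $X=WQ^\top$. The well is now centered at $I$, and the target is
$$f_*(x)=f_{Q^\top}(x)=\tfrac12\big(\mathbf 1\cdot x+|Q^\top x|_1\big).$$
From here on $r_X=f_X-f_*$. In terms of $\xi=x/\sqrt N$, a step is
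$$\Phi(X,\xi)=X-d^{-1}r_X(\xi)\,\gamma_X(\xi)\,\xi^\top.$$
A *kick* is a step whose $\xi$ is close to a prescribed vector $\xi^\circ$, which may depend on the past.

Let $X_0=I+E$ be the starting point, and put $\|u\|_*=\sqrt d\,|X_0u|_\infty\ge|u|/2$. For $\beta\le1$ and $N\ge d/4$,
$$\mathbb P\big(\|\xi-\xi^\circ\|_*\le\beta\big)\ge e^{-N|\xi^\circ|^2/2}(c\beta)^d.\tag{11}$$
Indeed, the event holds when $x\in\sqrt N\xi^\circ+X_0^{-1}[-\frac\beta2,\frac\beta2]^d$. The untranslated set has Gaussian measure at least $(c\beta)^d$. By Jensen's inequality, translating a symmetric set by $x^\circ$ multiplies its measure by at least $e^{-|x^\circ|^2/2}$.

In type II let $A=S$. In type I let $A\subset S$ have $\lfloor d/4\rfloor$ elements. Put
$$b=\frac{\mathbf 1}{\sqrt d}+\frac{4\,\mathbf 1_A}{\sqrt{|A|}},\qquad b^\circ=\frac{X_0^{-1}b}{|X_0^{-1}b|}.$$

**Lemma 5.** *Let $X_0$ be admissible in type II, or any point of the well in type I. Fix a small $\beta>0$. Within $O(\log d)$ steps, SGD reaches a state*
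$$X=X_0+\mathbf 1v^\top/\sqrt d,\qquad\|v-tb^\circ\|_*\le3\beta|t|,\tag{12}$$
*with $\frac1{320}\le t\le C_\beta$, with probability at least*
$$\exp\Big(-C_\beta N-\big[(\tfrac z2+C\beta)N+C_\beta d\big]\log\tfrac1\sigma\Big).$$
*This state is outside the well.*

*Proof.* Let $\|u-b^\circ\|_*\le5\beta$. Since $|b|\le5$, all entries of $X_0u$ are at least $1/(8\sqrt d)$. Hence
$$r_{X_0}(u)=(E^\top\mathbf 1)\cdot u-\sum_i\varphi\big(-(Q^\top u)_i\big)\le(E^\top\mathbf 1+Q\mathbf 1_A)\cdot u.$$
In type II, $|Q\mathbf 1_A+\mathbf 1_A|\le2\sigma\sqrt{|A|}$. In type I, $Q\mathbf 1_A=-\mathbf 1_A+\frac{2|A|}p\mathbf 1_S$. In both cases $(Q\mathbf 1_A)\cdot b\le-\sqrt{|A|}$ for large $d$, and $|Q\mathbf 1_A|=\sqrt{|A|}\asymp\sigma\sqrt d$.

Further, $u=b/|b|+O(\delta+\beta)$. The norm $|E^\top\mathbf 1|$ is $O(\sigma)$ in type II, by (6), and at most $\delta\sqrt d$ in type I. This gives the upper bound in
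$$-C\sigma\le r_{X_0}(u)/\sqrt d\le-c\sigma.\tag{13}$$
The lower bound follows from $|E|\le C\sigma$ and Lemma 4.

At $X=X_0+\mathbf 1v^\top/\sqrt d$, the direction $u$ activates every neuron provided $v\cdot u>-\frac18$. The kick $\xi=\sqrt y\,u$ then acts exactly by
$$v\ \mapsto\ v-y\big(v\cdot u+r_{X_0}(u)/\sqrt d\big)u.\tag{14}$$
We use kicks with $\|u-b^\circ\|_*\le\beta$. Starting from $v=0$, a kick with $y=1/(c\beta)$ gives (12) with $\sigma/\beta\le t\le C\sigma/\beta$. In type I this finishes the construction.

Whenever (12) holds with $|t|\ge\sigma/\beta$, the bracket in (14) equals $t(1+O(\beta))$. In type II, continue with $y=z+1$, and define the new $t$ by subtracting the coefficient of $u$ in (14). Then
$$t'=(-z+O(\beta))\,t,\qquad\|v'-t'b^\circ\|_*\le3\beta|t|+5\beta|t|\le3\beta|t'|.$$
Stop as soon as $t\ge1/320$. The signs alternate and $|t'|\le4|t|$, so $|t|\le1/20$ throughout. Thus all neurons remain active.

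At most $2+\log(1/\sigma)/\log(z-C\beta)$ such kicks are needed. By (11), each has conditional probability at least $\exp(-(z+1)N/2-C_\beta d)$. The identity $(z+1)/\log z=z$ gives the stated probability. Finally, $|X-I|\ge t/2-\delta>\delta$ for small $\delta$. ∎

*Proof of Theorem 3.* The lower bounds follow from Theorem 1. In type I, Lemma 5 shows that from any point of the well, one step exits with probability at least $e^{-CN}$. This gives the upper bound.

In type II, homogeneity gives $\mathbb E[r^2|x|^2]=(d+2)\mathbb Er^2$, so $\mathbb E[\mu r^2]=o(1)\mathbb Er^2$. Also $-2rh\le-r^2+\nu^2$. By (10) and (6), everywhere in the well,
$$\mathbb E[q'-q]\le-\eta\big(\mathcal L/2-C\sigma^2\big).$$
This is at most $-\eta\sigma^2$ when $\mathcal L\ge C_0\sigma^2$, for a suitable constant $C_0$. So the expected time to exit or to reach $\{\mathcal L\le C_0\sigma^2\}$ is at most $\delta^2d/\eta$. Lemma 5 applies at any point of the well in that set.

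Let $\beta\to0$ after $d\to\infty$. From any point of the well, SGD then exits within $2d/\eta$ steps with probability at least $(p/d)^{(z/4+o(1))N}$. Since $\log(d/\eta)=o(N)$, the Markov property completes the proof. ∎

## Appendix D. Reversing a neuron: proof of Theorem 2

Here $\eta d^2\to0$. Every kick after those of Lemma 5 has bounded $|\xi^\circ|$ and is required to satisfy $\|\xi-\xi^\circ\|_*\le\eta d^2$. By (11), each has probability at least $e^{-O(N)}$. All $o(1)$ terms refer to $d\to\infty$ with the auxiliary constants fixed.

Choose disjoint sets $J_\pm\subset[d]\setminus\{j\}$, each of size $d'/2=\lfloor(d-1)/2\rfloor$. Put
$$a=(\mathbf 1_{J_+}-\mathbf 1_{J_-})/\sqrt{d'},\qquad\Pi=\operatorname{span}(a,e_j).$$
For $v_\pm,w\in\Pi$, let $X[v_+,v_-,w]$ have rows $e_i+v_\pm/\sqrt{d'}$ for $i\in J_\pm$, row $w$ at index $j$, and row $e_i$ at the remaining index, if any. For $\xi\in\Pi$, the pre-activations on $J_\pm$ equal
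$$(v_\pm\pm a)\cdot\xi/\sqrt{d'}.\tag{15}$$

### D.1 Stability of kicks

**Lemma 6.** *Let $X^\circ$ have operator norm $O(1)$. Suppose that $|\xi^\circ|\le A$, $s\ge1/A$ and $|X^\circ\xi^\circ|\le As$. Suppose also that $|(X^\circ\xi^\circ)_i|\ge s/\sqrt d$ for all but two indices. If $|X-X^\circ|\le1$ and $|\xi-\xi^\circ|=o(1)$, then*
$$|\Phi(X,\xi)-\Phi(X^\circ,\xi^\circ)|\le C_A|X-X^\circ|+o(1).$$

*Proof.* Put $D=|X\xi-X^\circ\xi^\circ|\le A|X-X^\circ|+o(1)$. The two residuals differ by at most $(D+o(1))\sqrt d$, and $|r_{X^\circ}(\xi^\circ)|\le C_As\sqrt d$. At most $2+dD^2/s^2$ gates differ, so the gate vectors are within $(D/s+o(1))\sqrt d$ of each other. Substitute these bounds into the definition of $\Phi$. ∎

If the residual is positive in a direction $\xi\in\Pi$, a kick of suitable length subtracts any desired positive multiple of $\xi$ from the shifts $v_\pm$ of the active halves. The other rows move by $o(1)$. For $|v|$ large and $|w|\le1$, this gives two moves.

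- **Reset.** Suppose $|v'|\le|v|$ and $v'\cdot(v-v')\ge|v|^2/20$. A kick along $v-v'$, which activates $J_+$ but not $J_-$, takes $(v,-v)$ to $(v',-v)$. A kick along $v'-v$, which activates $J_-$ but not $J_+$, then gives $(v',-v')$.
- **Erase.** A kick along $v$ takes $(v,-v)$ to $(-v,-v)$. A kick along $-v$, which activates both halves, then gives $(0,0)$.

For the unit directions of these four kicks, the pre-activations (15) have size $\asymp|v|/\sqrt d$. Since $0\le f_*\le\sqrt d$ on unit vectors, the residual is positive and $\asymp|v|\sqrt d$. So $|\xi^\circ|\asymp1$, and Lemma 6 applies with $s\asymp|v|$ and an absolute constant $A$.

### D.2 Turning by ordinary steps

For $\zeta\in\Pi$ and unit $u$, put
$$G_\zeta(u)=\frac{2(\zeta\cdot u)\zeta-(\zeta\cdot u)^2u}{4\pi}.$$
Consider the system in $\Pi\times\Pi$
$$\dot\zeta=-\frac{|\zeta|^2\zeta}{2\pi},\qquad\dot w=-G_\zeta(\hat w).\tag{16}$$
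The direction of $\zeta$ is constant. Let $\phi$ be the angle between $w$ and $\zeta$, and change time by $ds=|\zeta|^2dt/2\pi$. Then
$$\frac{d\log|\zeta|}{ds}=-1,\qquad\frac{d|w|}{ds}=-\tfrac12\cos^2\phi,\qquad|w|\frac{d\phi}{ds}=\sin\phi\cos\phi.$$
In particular, $|w|^2\sin\phi$ is conserved.

Fix $n\ge16$. A *turn* is a solution along which $\phi$ increases from $\frac\pi2-\frac{2\pi}n$ to $\frac\pi2-\frac\pi n$, with $\frac12\le|w|\le1$. It rotates $w$ by $\pi/n$ and multiplies $|w|$ by $1-O(n^{-2})$. Its duration in $s$ is $\int|w|\,d\log\tan\phi\le1$. So if $K=|\zeta(0)|$, then $K/e\le|\zeta|\le K$ throughout, and its duration in $t$ is $t_*\le C/K^2$.

**Lemma 7.** *Let $X^\circ(t)=X[\zeta-a,a-\zeta,w]$ along a turn. Start SGD within $\epsilon$ of $X^\circ(0)$, where $\epsilon+1/K$ is below a small absolute constant. For large $d$, with probability at least $\frac12$, the iterate after $\lfloor t_*/\eta\rfloor$ steps is within $C(\epsilon+1/K)$ of $X^\circ(t_*)$. The constant $C$ is absolute.*

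*Proof.* We have $X^\circ=I+a(\zeta-a)^\top+e_j(w-e_j)^\top$. All its rows except row $j$ have norm $1+O_K(1/d)$. Rescale it to
$$U(t)=\frac{d}{\operatorname{tr}M_{X^\circ(t)}}\,X^\circ(t).$$
The scalar factor is $1+O_K(1/d)$, with derivative $O_K(1/d)$. So $U-X^\circ$ and its derivative are $o(1)$. The least singular value of $U$ is at least $\frac14$, and the largest is at most $CK$. Since $X^{\circ\top}X^\circ=I-aa^\top-e_je_j^\top+\zeta\zeta^\top+ww^\top$,
$$\operatorname{tr}M_U=d,\qquad|U^\top\mathbf 1-\mathbf 1|\le C,\qquad|M_U-I-\zeta\zeta^\top|\le C.\tag{17}$$

We also have $\|f_U-f_I\|_2=O_K(1)$. To see this, expand its square by (2). The three polynomial terms are controlled by (17). The terms in $k$ with equal indices contribute $O_K(1/d)$ for each $i\ne j$, and $O(1)$ for $j$. For distinct indices the inner products are $O_K(1/d)$, or $O_K(d^{-1/2})$ if one index is $j$, and $k(t)=O(t^4)$.

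Now let $X=U+\Delta$ with $|\Delta|\le\frac18$, and put $h=\gamma_X\cdot\Delta x$. We claim that
$$\mathbb E[r_Xh]+\langle\dot X^\circ,\Delta\rangle\ge\tfrac14\|h\|_2^2-CK^2|\Delta|^2-C.\tag{18}$$
Write $r_X=(f_X-f_U)+(f_I-f_*)+(f_U-f_I)$. By Lemma 2, the first part contributes at least $\frac12\|h\|_2^2-C$. By Lemma 4, the second contributes at least $-C\|h\|_2$. For the third, apply (3) to $U$ and to $I$ at each normalized row $u^i$ of $X$, and pair the difference with $\Delta_i$. The trace terms cancel, and three terms remain.

*Linear term.* It equals $\frac12\mathbb E[((U^\top\mathbf 1-\mathbf 1)\cdot x)\,h]\ge-C\|h\|_2$.

*Quadratic term.* The matrix with rows $u^i$ has operator norm at most $CK$. By (17), replacing $M_U-I$ with $\zeta\zeta^\top$ therefore costs at most $CK|\Delta|$. This leaves $\sum_iG_\zeta(u^i)\cdot\Delta_i$. The map $G_\zeta$ is $CK^2$-Lipschitz on the sphere, so replacing $u^i$ with the normalized row $\hat U_i$ costs at most $CK^2|\Delta|^2$. For $i\ne j$ we have $\zeta\cdot\hat U_i=a_i|\zeta|^2(1+O_K(1/d))$. By (16), the matrix with rows $G_\zeta(\hat U_i)$ is thus $-\dot X^\circ+o(1)$.

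*Remainder.* Put $\theta_i=|\Delta_i|+K/\sqrt d$ for $i\ne j$, and $\theta_j=1$. Then $|u^i-e_i|\le C\theta_i$. We must bound
$$\sum_b\big(|U_b|F(u^i,\hat U_b)-F(u^i,e_b)\big).$$
The term $b=i$ is $O(\theta_i)$ by the Lipschitz property of $F$. For $b=j\ne i$, both inner products are $O(\theta_i)$. For all other $b$,
$$|u^i\cdot\hat U_b|\le2|u^i\cdot e_b|+CK\theta_i/\sqrt d.$$
The cubic bound on $F$ shows that these terms total at most $C\theta_i^3(1+K^3/\sqrt d)\le C\theta_i$. Since $\sum_i\theta_i^2\le CK^2$, the remainder costs at most $CK|\Delta|$.

Adding these estimates and using $K|\Delta|\le K^2|\Delta|^2+1$ proves (18).

Compare the $l$th iterate with $U(l\eta)$. We have $U(t+\eta)-U(t)=\eta\dot X^\circ(t)+o(\eta)$. The mean square length of an SGD step is at most
$$\eta^2d(d+2)\|r_X\|_2^2=o(\eta)\big(\|h\|_2^2+1\big).$$
Hence (18) gives $\mathbb E|\Delta'|^2\le(1+CK^2\eta)|\Delta|^2+C\eta$ while $|\Delta|\le\frac18$. Stop the process when $|\Delta|>\frac18$. Since $t_*\le C/K^2$, the stopped process ends with $\mathbb E|\Delta|^2\le C(\epsilon^2+K^{-2})$. Markov's inequality proves the lemma. ∎

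### D.3 The transition

Fix a small $\beta$. Choose $n$ large in terms of $\delta$, and then $K$ large in terms of $n$ and $\delta$.

**Step 1: amplify.** Apply Lemma 5 to reach (12).

**Step 2: align the shift.** Put $\alpha=\beta/1000$ and $u=(v-\alpha X_0^{-1}a)/t$. Then $\|u-b^\circ\|_*\le4\beta$. By (14), a kick along $u$ with a suitable $y=1+O(\beta)$ changes $v$ to $\alpha X_0^{-1}a+o(1)$. Admissibility gives $|X_0-I|=o(1)$. So the state is now $X[\alpha a,\alpha a,e_j]+o(1)$.

**Step 3: split the halves.** By (15), the direction $a$ activates $J_+$ and not $J_-$. Since $\mathbf 1\cdot a=0$, we have $f_*(a)\le\sqrt d/2$, so the residual is at least $(\alpha/2-o(1))\sqrt d$. A kick along $a$ therefore gives the shifts $((\alpha-2K)a,\ \alpha a)$.

The direction $-a$ now activates both halves, with residual at least $(K-1)\sqrt d$. A kick along it gives $(-Ka,Ka)$. Lemma 6 applies to these two kicks, with constants depending on $K$ and $\beta$, so the error remains $o(1)$. In the notation of Lemma 7, we have reached $\zeta=(1-K)a$ and $w=e_j$.

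**Step 4: turn.** By a reset, halve $\zeta$ and rotate it by $2\pi/n$ toward $e_j$. Then perform $n$ turns. Between consecutive turns, use a reset to halve $\zeta$ and rotate it by $\pi/n$ toward $w$, which restores the angle $\frac\pi2-\frac{2\pi}n$. These resets meet the condition of Section D.1 because $n\ge16$ and $|\zeta|\ge K/6^{n+1}$ is large.

After the last turn, $w=-(1-O(1/n))e_j$. By Lemmas 6 and 7, each reset and turn takes an error $\epsilon$ to at most $C(\epsilon+6^{n+1}/K)+o(1)$. The error therefore stays below $C_n/K+o(1)$, which is small enough for both lemmas.

**Step 5: erase.** Two more kicks remove the shifts. The state now satisfies
$$|X-D_{\{j\}}|\le C/n+C_n/K+o(1)\le\delta/4.$$
The definitions in Section 1 give $|D_{\{j\}}Q-Q'|=o(1)$. Hence $W=XQ$ is within $\delta/2$ of $Q'$.

The construction takes $O(\log d)+C_n/(K^2\eta)\le1/\eta$ steps. Steps 2–5 use a bounded number of kicks and $n$ turns, so they succeed with conditional probability at least $e^{-O(N)}$. Multiplying by the probability in Lemma 5 proves the type I bound, where $\sigma=1$.

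In type II, $\log(1/\sigma)=\frac12\log(d/p)\to\infty$ and $d=o(N)$. The product is therefore at least $(p/d)^{(z/4+C\beta+o(1))N}$. Since $\beta$ is arbitrary, Theorem 2 follows. ∎
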